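\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Next}{\textsc{Refine}}
\newcommand{\model}{\textsf{ExpClique}}

\begin{document}
\title{The complexity of finding a clique whose cut is an expander}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study semi-random planted clique when the random cut is replaced by a worst-case expander. An $n$-vertex graph contains a $k$-clique $S$. The adjacency matrix of the cut around $S$, centered at a density $p\le 1/2$, has spectral norm $\sigma$. Nothing else is assumed about the graph.

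When $k\ge n^{\eps}\sigma$, a deterministic algorithm running in time $n^{O(1/\eps)}$ outputs a list that contains $S$ up to $o(k)$ extra vertices. The list contains $S$ itself if no outside vertex is adjacent to almost all of $S$. For $\sigma=O(\sqrt n)$ this reaches $k=n^{1/2+\eps}$, whereas earlier analyses that use only the norm of the cut need $k\gtrsim n^{2/3}$.

For $p=1/2$ we prove matching lower bounds. With $\sigma\le\sqrt n$ and $k\ge n^{1/2+\eps}$, the list may need $n^{\Omega(1/\eps)}$ entries. Under the Exponential Time Hypothesis, even deciding whether such a clique exists takes time $n^{\Omega(1/\eps)}$. So in this model the $\sqrt n$ threshold, up to a factor $n^{o(1)}$, follows from a worst-case assumption. The algorithm tolerates changes to the cut only as long as its norm stays small, so it does not cover unrestricted monotone deletions there.

\keywords{Planted cliques \and Semi-random models \and Expanders \and Exponential Time Hypothesis}
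\end{abstract}

\section{Introduction}\label{sec:intro}
In the worst case, the size of the largest clique in an $n$-vertex graph is NP-hard to approximate within $n^{1-\eps}$ \cite{Has,Zuc}. The picture changes when a $k$-clique is planted in a random graph. An eigenvector then reveals the clique once $k$ exceeds the spectral norm of the noise, which is of order $\sqrt n$ \cite{AKS}. The belief that this is the limit of efficient algorithms is itself an average-case conjecture.

Semi-random models ask which parts of the randomness are needed. Following Feige and Kilian \cite{FK}, one keeps the edges leaving the clique $S$ random and hands the rest of the graph, the \emph{background}, to an adversary. Khanna \cite{Kha} studied backgrounds made of a few expanders and sparse graphs, joined by random edges. He showed that a semidefinite program recovers $S$ once $k$ is a large enough multiple of the spectral norm of the random part. Apart from a final greedy step, that norm bound is all his proof uses about the randomness. He asked whether a similar guarantee holds for every background without a dense $k$-vertex subgraph.

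This raises a more basic question. \emph{If we know only the spectral norm $\sigma$ of the cut around $S$, how large must $S$ be for us to find it?} For $\sigma=O(\sqrt n)$ and a general background, the known answer was $k\gtrsim n^{2/3}$ \cite{CSV,MMT}. Buhai, Kothari and Steurer \cite{BKS} explained this exponent as the limit of spectral certificates for bicliques. The algorithms that go below it \cite{BKS,BBKS,GW} use higher-order properties of a random cut, which an expander need not have.

We show that the norm alone is enough whenever $k/\sigma$ is polynomially large. We also show that, under the Exponential Time Hypothesis (ETH), it is not enough when $k/\sigma$ is subpolynomial. The exponents in our upper and lower bounds on the running time agree up to a constant factor.

\subsection{Notation}\label{sec:notation}
The input graph is $G=(V,E)$ with $|V|=n$. We write $\one_T$ for the indicator vector of a set $T$, $e_a$ for a standard basis vector, and $J$ for an all-ones matrix. The submatrix of $M$ with rows $T$ and columns $U$ is $M_{T,U}$. The Euclidean and spectral norms are $\norm{\cdot}$, and the Frobenius norm is $\norm{\cdot}_F$. We use $\norm{MN}_F\le\norm{M}\norm{N}_F$ freely.

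Given $p\in(0,1/2]$, the \emph{centered adjacency matrix} $B$ of $G$ is
\[
B_{uv}=\begin{cases}1&\text{if $u=v$ or $\{u,v\}\in E$,}\\ -p/(1-p)&\text{otherwise.}\end{cases}
\]
Its entries lie in $[-1,1]$. For $p=1/2$ it is the usual $\pm1$ adjacency matrix.

\begin{definition}\label{def:sigma}
For a clique $S$, let $\sigma(S)=\norm{B_{S,V\setminus S}}$. A $k$-clique $S$ is \emph{$\lambda$-expanding} if $\sigma(S)\le k/\lambda$.
\end{definition}

\subsection{Model}\label{sec:model}
Our model has no random step.

\begin{definition}\label{def:model}
An instance of $\model(n,k,p,\lambda)$ is built by an adversary as follows.
\begin{enumerate}
\item (\emph{Clique}) Choose a set $S$ of $k$ vertices and join all its pairs.
\item (\emph{Cut}) Choose any edges between $S$ and $V\setminus S$ such that $\sigma(S)\le k/\lambda$.
\item (\emph{Background}) Choose any graph on $V\setminus S$.
\end{enumerate}
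\end{definition}

A random cut of density $p=\Omega(\log n/n)$ has $\sigma(S)=O(\sqrt{np})$ with high probability (see, e.g., \cite{Kha}). A biregular cut of density $p$ has $\sigma(S)$ equal to its second singular value divided by $1-p$. The background may contain other cliques that look just like $S$, so in general the goal is a short list containing $S$.

\subsection{Main Results}\label{sec:result}
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a graph $G$, an integer $k$, and rationals $p\in(0,1/2]$ and $\lambda$ with $(16+16\ln n)^{12}\le\lambda\le n$. It runs in time $n^{O(\log n/\log\lambda)}$ and outputs a list of vertex sets such that, for every $\lambda$-expanding $k$-clique $S$ of $G$:
\begin{enumerate}
\item some listed set $Q$ satisfies $S\subseteq Q$ and $|Q\setminus S|\le 16k/\lambda^2$;
\item if every vertex outside $S$ has fewer than $k-16k/\lambda^2$ neighbors in $S$, then $S$ itself is listed.
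\end{enumerate}
\end{theorem}

In particular, the time is $n^{O(1/\eps)}$ when $k\ge n^\eps\sigma(S)$. When the background is locally sparse, as in Khanna's question, no list is needed.

\begin{corollary}\label{cor:exact}
Fix $\eps\in(0,1]$ and $\gamma\in(0,1)$, let $n$ be large enough, and let $p\le1/2$. Let $S$ be a $k$-clique with $k\ge n^\eps\max\{\sigma(S),1\}$. Suppose that every vertex outside $S$ has at most $\gamma k$ neighbors in $S$, and that every set of at most $k$ vertices outside $S$ spans at most $\gamma k^2/2$ edges. Then $S$ is the only $k$-clique of $G$, and it can be found deterministically in time $n^{O(1/\eps)}$.
\end{corollary}

The running time in Theorem~\ref{thm:main} is the best possible, up to the constant in the exponent, because the list can be that long.

\begin{theorem}\label{thm:list}
Let $p=1/2$, let $d\ge2$, and let $q\ge4$ be a power of two. There is an explicit graph on $n=(q^d-1)q^{d-1}$ vertices with exactly $q^{d(d-1)/2}\ge n^{(d-1)/4}$ cliques of size $k=q^d-1$. Each of them has $\sigma(S)\le\sqrt n$, and every vertex outside it has exactly $(k-1)/2$ neighbors in it. For $\lambda=\sqrt{q-1}$ we have $k\ge\lambda\sqrt n$, and the number of these cliques is $n^{\Omega(\log n/\log\lambda)}$.
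\end{theorem}

The length of the output is not the only obstacle.

\begin{theorem}\label{thm:eth}
Assume ETH and let $p=1/2$. There is a constant $c>0$ such that, for every $\eps\in(0,c]$, no algorithm running in time $O(n^{c/\eps})$ decides whether a graph has a $k$-clique. This holds even under the promise that $k\ge n^{1/2+\eps}$ and that every $k$-clique $S$ satisfies both of the following:
\begin{enumerate}
\item $\sigma(S)\le\sqrt n$;
\item every vertex outside $S$ has fewer than $k/2$ neighbors in $S$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} solves this promise problem in time $n^{O(1/\eps)}$, so under ETH its complexity is $n^{\Theta(1/\eps)}$. It follows that no polynomial-time algorithm works for all $k\ge n^{1/2+\eps(n)}$ if $\eps(n)\to0$. For instance, $k=\sqrt n\,(\log n)^{100}$ is hard. With a random cut, that size is easy for every background \cite{BBKS}. So random cuts and expander cuts have the same threshold exponent, but behave differently near the threshold.

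The hard instances have dense subgraphs in the background. We do not claim that the condition on $k$ in Corollary~\ref{cor:exact} is tight.

\subsection{Related Work}\label{sec:related}
\paragraph{Planted models for the clique problem.}
Alon, Krivelevich and Sudakov \cite{AKS} find a clique of size $\Omega(\sqrt n)$ planted in $G(n,1/2)$. Feige and Krauthgamer \cite{FKr} do so in the presence of monotone deletions. These guarantees rest on a spectral bound for the whole graph, including the background. Evidence of hardness below $\sqrt n$ comes from restricted models of computation, such as sum-of-squares \cite{BHK}.

\paragraph{Semi-random models.}
For an arbitrary background, Charikar, Steinhardt and Valiant \cite{CSV} reached $k=\widetilde O(n^{2/3})$ through list-decodable mean estimation. McKenzie, Mehta and Trevisan \cite{MMT} removed the logarithmic factor and allowed deletions. Both analyses rest on a norm bound for the cut.

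Buhai, Kothari and Steurer \cite{BKS} reached $n^{1/2+\eps}$ by certifying that a random cut has no large unbalanced biclique. B\l{}asiok, Buhai, Kothari and Steurer \cite{BBKS} reached $\sqrt n\log^2n$ using a restricted isometry property of products of rows. Guruswami and Wang \cite{GW} improved this to $O(\sqrt{n\log n})$. The table compares these results for constant $p$, with $\sigma=O(\sqrt n)$ in our row.

\begin{center}\small
\begin{tabular}{|l|l|l|l|c|c|}
\hline
Work & Property of the cut & Background & Size of $k$ & Cut deletions & Time\\
\hline
\cite{Kha} & norm bound & few sparse parts & $\sqrt n$ & yes & poly\\
\cite{CSV} & norm bound & arbitrary & $\widetilde O(n^{2/3})$ & no & poly\\
\cite{MMT} & norm bound & arbitrary & $n^{2/3}$ & yes & poly\\
\cite{BKS} & biclique certificate & arbitrary & $n^{1/2+\eps}$ & yes & $n^{O(1/\eps)}$\\
\cite{BBKS,GW} & restricted isometry & arbitrary & $\widetilde O(\sqrt n)$ & no & poly\\
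\hline
This work & norm bound & arbitrary & $n^{1/2+\eps}$ & no & $n^{O(1/\eps)}$\\
\hline
\end{tabular}
\end{center}

For a truly random cut, Theorem~\ref{thm:main} does not improve the known thresholds. Conversely, the results of \cite{BKS,BBKS,GW} do not extend to expanders. They produce lists of size about $n/k$, which Theorem~\ref{thm:list} rules out.

\paragraph{Hardness.}
Steinhardt \cite{Ste} proved that lists of size $O(n/k)$ are impossible for a random cut when $k=o(\sqrt n)$. Our list bound applies above $\sqrt n$. The paper \cite{BKS} gives lower bounds for certifying bicliques against the basic SDP and low-degree polynomials. Feige and Grinberg \cite{FG} prove NP-hardness in some regimes when an adversary places the clique in a random graph. Braverman, Ko, Rubinstein and Weinstein \cite{BKRW} prove a quasi-polynomial ETH lower bound for finding a dense subgraph in a worst-case graph that contains a clique. None of these results concerns cliques with an optimal expander cut above the spectral threshold.

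\subsection{Proof Idea}\label{sec:idea}
The algorithm maintains a family of vertex sets $U$. We measure a set by its score $|U\cap S|^2/|U|$, which is $k^2/n$ for $U=V$ and never exceeds $k$. In each round we guess at most three vertices of $S$ and multiply the score by $\lambda^{\Omega(1)}$. After $O(\log n/\log\lambda)$ rounds some $U$ is close enough to $S$ for a spectral clean-up.

The statistic behind each round comes from \cite{BBKS}. For $a,b,c,d\in S$, the sum $\sum_{u\in U}B_{ua}B_{ub}B_{uc}B_{ud}$ receives a contribution of $1$ from each $u\in U\cap S$. In our model the other rows can drown this signal, since they may be strongly correlated with each other and with the rows of $S$. We therefore replace the matrix $\Phi^{\top}\Phi$ of these sums by the ridge-regularized matrix
\begin{equation}\label{eq:ridge}
Y(\Phi,\xi)=\Phi^{\top}\bigl(I+\Phi\Phi^{\top}/\xi\bigr)^{-1}\Phi .
\end{equation}
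Regularization bounds the noise in every column of $Y$, whatever the adversary does. To show that the signal survives, we only need one combination of rows that is short and correlates with the signal. The sum of the rows in $U\cap S$ is such a combination, because the cut has small norm. The algorithm never needs to find it.

This fourth-order step may improve the score while keeping only a tiny part of $S$, and it cannot be repeated from there. A second step, using the same regularization on the plain rows of $B$, improves the score exactly in that situation. Together the two steps always make progress.

The lower bounds use the points of a hyperbolic quadric over $\F_q$. Orthogonality graphs of this kind are a classical source of pseudorandom graphs \cite{AK}. In ours, the maximum cliques correspond to alternating $d\times d$ matrices, and each cut consists of copies of a Hadamard matrix with one row and one column removed. Deleting a few vertices imposes an arbitrary constraint on each row of the alternating matrix, and this encodes graph coloring.

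\subsection{Action of a Monotone Adversary}\label{sec:adversary}
Edges inside $V\setminus S$ may be added or deleted at will. Changing $f$ pairs of the cut, in either direction, changes $\sigma(S)$ by at most $2\sqrt f$, since the Frobenius norm bounds the spectral norm. So $k^2/n^{2\eps}$ arbitrary changes to the cut are harmless for part~1 of Theorem~\ref{thm:main} with $\lambda=\Theta(n^\eps)$. Unrestricted deletions can raise $\sigma(S)$ to order $\sqrt{kn}$, and our algorithm does not handle them. The lower bounds use no deletions.

\subsection{Organization}
Section~\ref{sec:recovery} gives the algorithm and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}, assuming one proposition that is proved in Appendix~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Recovering the planted clique}\label{sec:recovery}
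In this section and in Appendix~\ref{sec:analysis}, we fix a $\lambda$-expanding $k$-clique $S$ and put
\[
\sigma=k/\lambda,\qquad H=B_{S,V\setminus S},\qquad \mu=\lambda^{1/6},\qquad \Lambda=1+\ln n .
\]
Thus $\norm H\le\sigma$, and the hypothesis on $\lambda$ says that $\mu\ge256\Lambda^2$.

\begin{definition}\label{def:score}
For a nonzero $w\in\R^V$, let
\[
\score(w)=\frac{\max\{\ip{w,\one_S},0\}^2}{\norm w^2},
\]
and let $\score(0)=0$. For a nonempty set $U$, let $\score(U)=\score(\one_U)=|U\cap S|^2/|U|$. We call $U$ \emph{focused} if $|U\cap S|\ge k/\mu$ and $|U|\le\mu^4|U\cap S|$.
\end{definition}

\begin{proposition}\label{prop:refine}
There is a deterministic polynomial-time procedure $\Next$ that, given $B$, $k$, $\lambda$ and a nonempty $U\subseteq V$, returns at most $5n^5$ nonempty sets. If $U$ meets $S$ and is not focused, then one of these sets has score at least $\sqrt\mu\cdot\score(U)$.
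\end{proposition}

We now show how to get from a focused set to $S$. The idea of projecting a single row onto a low-dimensional space is familiar from list-decodable mean estimation \cite{DKKLT}. For $U\subseteq V$, an integer $\ell\ge1$ and $a\in U$, write $M=B_{U,U}$ and define
\begin{equation}\label{eq:project}
P=M^2\Bigl(M^2+\frac{\ell^2}{256}I\Bigr)^{-1},\qquad
T(U,\ell,a)=\bigl\{v\in U:(PMe_a)_v\ge\tfrac12\bigr\}.
\end{equation}

\begin{lemma}\label{lem:project}
Let $U$ be focused, $T=U\cap S$ and $\ell=|T|$. Then some $a\in T$ satisfies $|T(U,\ell,a)\,\triangle\,T|\le\ell/16$.
\end{lemma}
\begin{proof}
Let $m=|U|$, $t=\one_T\in\R^U$ and $\xi=\ell^2/256$. For $a\in T$ we have $Me_a=t+h_a$, where $h_a$ is row $a$ of $H$ restricted to $U\setminus S$ and padded with zeros on $T$. The matrix with columns $h_a$ has norm at most $\sigma$. Hence $Mt=\ell t+h$, where $h=\sum_{a\in T}h_a$ has norm at most $\sigma\sqrt\ell$.

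Let $R=I-P=(I+M^2/\xi)^{-1}$. Then $\norm R\le1$ and
\[
\norm{RM}\le\max_{s\ge0}\frac{s}{1+s^2/\xi}=\frac{\sqrt\xi}2=\frac\ell{32}.
\]
Writing $t=(Mt-h)/\ell$ gives $\norm{Rt}\le\sqrt\ell\,(1/32+\sigma/\ell)$.

Next, $0\preceq P\preceq I$ and $P\preceq M^2/\xi$. So $\norm P_F^2\le\operatorname{tr}P\le256m^2/\ell^2$, and
\[
\sum_{a\in T}\norm{Ph_a}^2\le\sigma^2\norm P_F^2\le\frac{256\sigma^2m^2}{\ell^2}.
\]
Choose $a\in T$ with $\norm{Ph_a}\le\sqrt\ell\cdot16\sigma m/\ell^2$. Since $U$ is focused, $\sigma/\ell\le\mu/\lambda=\mu^{-5}$ and $m/\ell\le\mu^4$. Using $\mu\ge256$,
\[
\norm{PMe_a-t}=\norm{Ph_a-Rt}\le\sqrt\ell\Bigl(\frac1{32}+\frac1{\mu^5}+\frac{16}\mu\Bigr)\le\frac{\sqrt\ell}8 .
\]
Each vertex of $T(U,\ell,a)\,\triangle\,T$ contributes at least $1/4$ to the square of the left side. \qed
\end{proof}

For $T'\subseteq V$, let $\Gamma_\ell(T')=\{v\in V:(B\one_{T'})_v\ge\ell/2\}$.

\begin{lemma}\label{lem:boost}
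Let $T\subseteq S$ have size $\ell\ge1$, and let $|T'\triangle T|\le\ell/4$. Then $\Gamma_\ell(T')$ contains $S$ and at most $16\sigma^2/\ell$ other vertices.
\end{lemma}
\begin{proof}
The vectors $B\one_{T'}$ and $B\one_T$ differ by at most $\ell/4$ in each coordinate. On $S$, the second one equals $\ell$, so $S\subseteq\Gamma_\ell(T')$. On $V\setminus S$ it equals $H^{\top}\one_T$, whose squared norm is at most $\sigma^2\ell$. So at most $16\sigma^2/\ell$ of those coordinates reach $\ell/4$. \qed
\end{proof}

\begin{algorithm}[H]
\caption{List recovery of expanding cliques.}\label{alg:main}
\begin{algorithmic}[1]
\Require A graph $G$ and parameters $k,p,\lambda$.
\Ensure A list $\mathcal L$ of vertex sets.
\State Let $D=\lceil12\log n/\log\lambda\rceil$, $\mathcal U_0=\{V\}$ and $\mathcal L=\emptyset$.
\For{$i=1,\dots,D$}
\State $\mathcal U_i=\bigcup_{U\in\mathcal U_{i-1}}\Next(U)$.
\EndFor
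\For{$U\in\mathcal U_0\cup\dots\cup\mathcal U_D$, $\ell\in\{1,\dots,|U|\}$ and $a\in U$}
\State Let $S_1=\Gamma_\ell(T(U,\ell,a))$ and $S_2=\Gamma_k(S_1)$.
\State Add $Q=\{v\in S_2: v\text{ has at least $k-1$ neighbors in }S_2\}$ to $\mathcal L$.
\EndFor
\State Return $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
We have $|\mathcal U_i|\le(5n^5)^i$, and each set is processed in polynomial time. So Algorithm~\ref{alg:main} runs in time $n^{O(D)}=n^{O(\log n/\log\lambda)}$.

Suppose that no set in $\mathcal U_0\cup\dots\cup\mathcal U_D$ is focused. Starting from $\score(V)=k^2/n$ and applying Proposition~\ref{prop:refine} $D+1$ times, we get a set with score at least $\mu^{(D+1)/2}k^2/n$. This exceeds $k^2$, because $\mu^{D/2}=\lambda^{D/12}\ge n$. But every set has $\score(U)\le|U\cap S|\le k$, a contradiction.

So the second loop reaches a focused set $U$, together with $\ell=|U\cap S|$ and the vertex $a$ of Lemma~\ref{lem:project}. By Lemma~\ref{lem:boost}, $S\subseteq S_1$ and
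\[
|S_1\setminus S|\le16\sigma^2/\ell\le16\mu k/\lambda^2\le k/4 .
\]
Applying that lemma again with $T=S$ gives $S\subseteq S_2$ and $|S_2\setminus S|\le16k/\lambda^2$. Since $S$ is a clique, $S\subseteq Q\subseteq S_2$. This proves part~1.

Under the hypothesis of part~2, a vertex of $S_2\setminus S$ has fewer than
\[
(k-16k/\lambda^2)+(|S_2\setminus S|-1)\le k-1
\]
neighbors in $S_2$. Hence $Q=S$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:exact}]
Run Algorithm~\ref{alg:main} with $\lambda=\lfloor n^\eps\rfloor$. For large $n$, part~2 of Theorem~\ref{thm:main} shows that $S$ is listed. It remains to prove that there is no other $k$-clique $S'$.

Suppose there is one, and let $j=|S'\setminus S|\ge1$. A vertex of $S'\setminus S$ has at least $k-j$ neighbors in $S$, so $j\ge(1-\gamma)k$. Local sparsity gives $j(j-1)\le\gamma k^2$, so $j\le\sqrt\gamma\,k+1$. The matrix $H$ contains an all-ones block of size $(k-j)\times j$. Therefore
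\[
\sigma(S)^2\ge j(k-j)\ge(1-\gamma)k\bigl((1-\sqrt\gamma)k-1\bigr).
\]
Since $k\ge n^\eps$, this contradicts $\sigma(S)\le k/n^\eps$ for large $n$. \qed
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $p=1/2$. Let $q=2^r$ and $\F=\F_q$. Let $\Tr:\F\to\F_2$ be the trace, and let $\ip{z,y}=\sum_iz_iy_i$ for $z,y\in\F^d$.

\begin{definition}\label{def:quadric}
The graph $G_{d,q}$ has as vertices the pairs $(z,y)\in\F^d\times\F^d$ with $z\ne0$ and $\ip{z,y}=0$. Two distinct vertices are adjacent when
\[
\omega\bigl((z,y),(z',y')\bigr):=\Tr\bigl(\ip{z,y'}+\ip{z',y}\bigr)=0 .
\]
\end{definition}

The graph has $n=(q^d-1)q^{d-1}$ vertices. Put $k=q^d-1$. A matrix $W\in\F^{d\times d}$ is \emph{alternating} if it is symmetric with zero diagonal. For such $W$, let $S_W=\{(z,Wz):z\ne0\}$.

\begin{lemma}\label{lem:cliques}
The $k$-cliques of $G_{d,q}$ are exactly the sets $S_W$ with $W$ alternating.
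\end{lemma}
\begin{proof}
Let $W$ be alternating. In characteristic two, $\ip{z,Wz}=0$ and $\ip{z,Wz'}+\ip{z',Wz}=0$. So $S_W$ is a $k$-clique.

Conversely, $\omega$ is a nondegenerate alternating bilinear form on an $\F_2$-space of dimension $2dr$. A subspace on which it vanishes therefore has at most $2^{dr}=k+1$ elements. The $\F_2$-span of a $k$-clique $C$ is such a subspace, so it equals $C\cup\{0\}$. No vertex has $z=0$, so this subspace is the graph of an $\F_2$-linear map $W:\F^d\to\F^d$. We have $\ip{z,Wz}=0$ for all $z$. Applying this to $z+z'$ gives $\ip{z,Wz'}=\ip{z',Wz}$. Hence, for all $\alpha\in\F$ and $z,z'\in\F^d$,
\[
\ip{z',W(\alpha z)}=\ip{\alpha z,Wz'}=\ip{z',\alpha Wz}.
\]
So $W$ is $\F$-linear, and its matrix is symmetric with zero diagonal. \qed
\end{proof}

\begin{lemma}\label{lem:cut}
For every alternating $W$, we have $\sigma(S_W)^2\le q^{2d-1}-q^d$. Every vertex outside $S_W$ has exactly $(k-1)/2$ neighbors in $S_W$.
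\end{lemma}
\begin{proof}
The vertices outside $S_W$ are the pairs $(z',Wz'+g)$ with $z'\ne0$, $g\ne0$ and $\ip{z',g}=0$. The entry of $B$ between such a vertex and $(z,Wz)$ is $(-1)^{\Tr\ip{z,g}}$, which does not depend on $z'$. Each $g\ne0$ occurs for exactly $q^{d-1}-1$ values of $z'$.

The matrix $X=\bigl((-1)^{\Tr\ip{z,g}}\bigr)_{z,g\in\F^d}$ is the character table of $\F^d$, so $\norm X^2=q^d$. The cut matrix consists of $q^{d-1}-1$ copies of a submatrix of $X$, placed side by side. Its squared norm is therefore at most $(q^{d-1}-1)q^d$.

For $g\ne0$, exactly $q^d/2$ vectors $z$ have $\Tr\ip{z,g}=0$. One of them is $z=0$, which leaves $(k-1)/2$ neighbors. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:list}]
There are $q^{d(d-1)/2}$ alternating matrices, and this is at least $n^{(d-1)/4}$ because $n\le q^{2d}$. Lemma~\ref{lem:cut} gives $\sigma(S_W)^2\le n$ and the claim on neighbors. Also $k^2/n=(q^d-1)/q^{d-1}\ge q-1=\lambda^2$. Finally $\lambda\ge q^{1/4}$, so $\log n/\log\lambda\le8d$. \qed
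\end{proof}

For Theorem~\ref{thm:eth} we use a standard consequence of ETH and the Sparsification Lemma \cite{IPZ} (see \cite{CFG}). There is a $\delta>0$ such that $3$-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\delta N})$. As in the reductions of \cite{CFG}, we first split the vertices into groups with few edges between any two of them.

\begin{lemma}\label{lem:groups}
Let $K$ be an $N$-vertex graph of maximum degree four. Let $d\ge2$, $s=\lceil2N/d\rceil$ and $b=\lceil64s/d\rceil$. In polynomial time we can partition the vertices of $K$ into $d$ possibly empty groups of size at most $s$, with at most $b+3$ edges between any two groups.
\end{lemma}
\begin{proof}
Place the vertices one at a time. Put $v$ in a group $i$ that has fewer than $s$ vertices and that currently has fewer than $b$ edges to each other group containing a neighbor of $v$.

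Such a group exists. At most $d/2$ groups are full. At most four groups contain a neighbor of $v$. Each of those has at most $4s$ outgoing edges, so it excludes at most $4s/b\le d/16$ groups. In total at most $3d/4$ groups are excluded. Placing $v$ adds at most four edges, so no pair of groups ever has more than $b+3$ edges between them. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:eth}]
Fix $\eps\le c\le1/8$ and let $d=\lfloor1/(4\eps)\rfloor$. Then $d\ge2$ and $d\ge1/(8\eps)$. Let $K$ be an $N$-vertex graph of maximum degree four, with $N$ large in terms of $d$. Take the groups $P_1,\dots,P_d$ from Lemma~\ref{lem:groups}, and set $r=4(b+3)$ and $q=2^r$. For large $N$ we have $2d\le r\le600N/d^2$.

\emph{The instance.} For each unordered pair $\{i,j\}$, there are at most $9^{b+3}\le q$ ways to assign three colors to the endpoints of the edges between $P_i$ and $P_j$. Fix an injective encoding of these assignments by elements of $\F$.

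Consider a proper $3$-coloring of the subgraph of $K$ induced by $P_i$ and its neighbors. It determines a vector $y\in\F^d$ with $y_i=0$, in which $y_j$ for $j\ne i$ encodes the colors on the edges between $P_i$ and $P_j$. Let $\mathcal C_i$ be the set of all vectors obtained in this way. Let $G$ be the graph obtained from $G_{d,q}$ by deleting, for each $i$, the vertices $(e_i,y)$ with $y\notin\mathcal C_i$.

We have $n\le q^{2d}\le2^{1200N/d}$. Each $\mathcal C_i$ is found by trying at most $3^{5s}$ colorings. So $G$ is built in time $2^{O(N/d)}$, with an absolute constant in the exponent.

\emph{Correctness.} By Lemma~\ref{lem:cliques}, $G$ has a $k$-clique if and only if some alternating $W$ has $We_i\in\mathcal C_i$ for all $i$. A proper coloring of $K$ gives such a $W$: let $W_{ij}$ encode its colors on the edges between $P_i$ and $P_j$.

Conversely, given $W$, let $\chi_i$ be a coloring that yields $We_i$, and color $P_i$ by $\chi_i$. Edges inside a group are properly colored. For an edge between $u\in P_i$ and $v\in P_j$ with $i\ne j$, the equality $W_{ij}=W_{ji}$ gives $\chi_j(v)=\chi_i(v)\ne\chi_i(u)$. So the coloring is proper.

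\emph{The promise.} Let $n'$ be the number of vertices of $G$. We deleted at most $dq^{d-1}$ vertices, and $q\ge d+1$. Hence
\[
n'\ge q^{2d-1}-(d+1)q^{d-1}\ge q^{2d-1}-q^d .
\]
Deleting vertices outside a clique only removes columns from its cut matrix. So by Lemma~\ref{lem:cut}, every $k$-clique of $G$ has $\sigma(S)\le\sqrt{n'}$, and every outside vertex has fewer than $k/2$ neighbors in it. Since $r\ge2d$,
\[
n^{1/(2d)}\le q^{1-1/(2d)}\le q/2\le k^2/n .
\]
Therefore $k\ge n^{1/2+1/(4d)}\ge(n')^{1/2+\eps}$.

\emph{Running time.} An algorithm with running time $O((n')^{c/\eps})$ would decide whether $K$ is $3$-colorable in time $2^{O(N/d)}+O(2^{9600cN})$. As $1/d\le8\eps\le8c$, this is $2^{O(cN)}$. For a small enough $c$, this contradicts ETH. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For cliques with an expander cut of density at most $1/2$ and an arbitrary background, we gave an algorithm with running time $n^{O(\log n/\log\lambda)}$, provided $\lambda$ is at least a fixed power of $\log n$. At density $1/2$ this time is optimal for list recovery. Under ETH it is also optimal for detection when $\lambda=n^\eps$.

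Two questions remain. First, can the algorithm tolerate arbitrary deletions from an expander cut? Second, does a locally sparse background allow polynomial-time recovery at $k=O(\sigma)$? For a random cut with deletions, the latter is Khanna's question, and we have not settled it. Theorem~\ref{thm:eth} shows that, under ETH, a solution must use either the sparsity of the background or some property of the cut beyond its norm and its degrees.

\begin{thebibliography}{99}
\bibitem{AK} Alon, N., Krivelevich, M.: Constructive bounds for a Ramsey-type problem. Graphs and Combinatorics 13 (1997)
\bibitem{AKS} Alon, N., Krivelevich, M., Sudakov, B.: Finding a large hidden clique in a random graph. Random Structures \& Algorithms 13 (1998)
\bibitem{BHK} Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM Journal on Computing 48 (2019)
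\bibitem{BBKS} B\l{}asiok, J., Buhai, R.-D., Kothari, P.K., Steurer, D.: Semirandom planted clique and the restricted isometry property. In: FOCS (2024). arXiv:2404.14159
\bibitem{BKRW} Braverman, M., Ko, Y.K., Rubinstein, A., Weinstein, O.: ETH hardness for densest-$k$-subgraph with perfect completeness. In: SODA (2017). arXiv:1504.08352
\bibitem{BKS} Buhai, R.-D., Kothari, P.K., Steurer, D.: Algorithms approaching the threshold for semi-random planted clique. In: STOC (2023). arXiv:2212.05619
\bibitem{CSV} Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: STOC (2017). arXiv:1611.02315
\bibitem{CFG} Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Soca\l{}a, A.: Tight lower bounds on graph embedding problems. Journal of the ACM 64 (2017)
\bibitem{DKKLT} Diakonikolas, I., Kane, D.M., Kongsgaard, D., Li, J., Tian, K.: List-decodable mean estimation in nearly-PCA time. In: NeurIPS (2021). arXiv:2011.09973
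\bibitem{FG} Feige, U., Grinberg, V.: How to hide a clique? In: ICALP (2020). arXiv:2004.12258
\bibitem{FK} Feige, U., Kilian, J.: Heuristics for semirandom graph problems. Journal of Computer and System Sciences 63 (2001)
\bibitem{FKr} Feige, U., Krauthgamer, R.: Finding and certifying a large hidden clique in a semirandom graph. Random Structures \& Algorithms 16 (2000)
\bibitem{GW} Guruswami, V., Wang, H.-P.: Semirandom planted clique via 1-norm isometry property. arXiv:2506.17916 (2025)
\bibitem{Has} H\aa{}stad, J.: Clique is hard to approximate within $n^{1-\eps}$. Acta Mathematica 182 (1999)
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 (2001)
\bibitem{Kha} Khanna, Y.: Exact recovery of planted cliques in semi-random graphs. arXiv:2011.08447 (2020)
\bibitem{MMT} McKenzie, T., Mehta, H., Trevisan, L.: A new algorithm for the robust semi-random independent set problem. In: SODA (2020). arXiv:1808.03633
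\bibitem{Ste} Steinhardt, J.: Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120 (2017)
\bibitem{Zuc} Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 3 (2007)
\end{thebibliography}

\appendix
\section{Analysis}\label{sec:analysis}
We prove Proposition~\ref{prop:refine}. Fix a set $U$ that meets $S$, and write
\[
T=U\cap S,\qquad \ell=|T|,\qquad m=|U|,\qquad t=\one_T\in\R^U .
\]
Thus $\score(U)=\ell^2/m$. A vector indexed by $U$ is extended by zeros when we take its score.

\subsection{Bounding the signal and the noise}\label{sec:bounds}
Both refinement steps use the following properties of the matrix in \eqref{eq:ridge}.

\begin{lemma}\label{lem:ridge}
Let $\Phi$ be a matrix with rows indexed by $U$, let $\xi>0$, and let $Y=Y(\Phi,\xi)$. For every vector $f$:
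\begin{enumerate}
\item $\norm{Yf}^2\le\frac\xi4\norm{\Phi f}^2$. Consequently $\norm Y_F^2\le\frac\xi4\norm\Phi_F^2$.
\item If $\norm{\Phi^{\top}t}^2\le\xi\ell$, then $f^{\top}Yf\ge\ip{\Phi f,t}^2/(2\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=(I+\Phi\Phi^{\top}/\xi)^{-1}$, so that $Y=\Phi^{\top}R\,\Phi$. The singular values of $\Phi^{\top}R$ have the form $s/(1+s^2/\xi)$, which is at most $\sqrt\xi/2$. This gives the first inequality of part~1. Summing it over the standard basis gives the second.

Since $R$ is positive definite, the Cauchy--Schwarz inequality gives
\[
\ip{\Phi f,t}^2\le\bigl((\Phi f)^{\top}R\,\Phi f\bigr)\bigl(t^{\top}R^{-1}t\bigr)
=\bigl(f^{\top}Yf\bigr)\bigl(\ell+\norm{\Phi^{\top}t}^2/\xi\bigr).
\]
The last factor is at most $2\ell$, which proves part~2. \qed
\end{proof}

\subsubsection{When $U$ contains few vertices of the clique.}
Define the $V\times V$ matrix
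\begin{equation}\label{eq:Y2}
Y^{\mathrm{lin}}=Y\bigl(B_{U,V},\;k\ell+\sigma^2\bigr).
\end{equation}

\begin{lemma}\label{lem:linear}
Some column of $Y^{\mathrm{lin}}$ has score at least $\score(U)/(\ell/k+\lambda^{-2})$.
\end{lemma}
\begin{proof}
Let $\Phi=B_{U,V}$, $\xi=k\ell+\sigma^2$ and $Y=Y^{\mathrm{lin}}$. The vector $\Phi^{\top}t$ equals $\ell$ on $S$ and equals $H^{\top}\one_T$ on $V\setminus S$. So
\[
\norm{\Phi^{\top}t}^2\le k\ell^2+\sigma^2\ell=\xi\ell .
\]
Also $\ip{\Phi\one_S,t}=k\ell$. Part~2 of Lemma~\ref{lem:ridge} now gives
\[
\sum_{a\in S}\ip{Ye_a,\one_S}=\one_S^{\top}Y\one_S\ge k^2\ell/2 .
\]
Choose $a\in S$ with $\ip{Ye_a,\one_S}\ge k\ell/2$. The entries of $\Phi$ lie in $[-1,1]$, so part~1 gives $\norm{Ye_a}^2\le\xi m/4$. Therefore
\[
\score(Ye_a)\ge\frac{k^2\ell^2}{\xi m}=\score(U)\cdot\frac{k^2}{k\ell+\sigma^2}.
\]
This is the claimed bound, since $\sigma=k/\lambda$. \qed
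\end{proof}

\subsubsection{When $U$ contains many vertices of the clique.}
Let $b_u\in\R^U$ be row $u$ of $B_{U,U}$. Let $\Psi$ be the $m\times m^2$ matrix whose row $u$ is $b_u\otimes b_u$. Define
\begin{equation}\label{eq:Y4}
Y^{\mathrm{quad}}=Y\bigl(\Psi,\;2\ell^3+2\sigma^2m\bigr).
\end{equation}
Its rows and columns are indexed by $U^2$, so we may view it as a function $Y_4:U^4\to\R$.

\begin{lemma}\label{lem:quartic}
We have $\displaystyle\sum_{\alpha\in T^4}Y_4(\alpha)\ge\ell^5/2$ and $\norm{Y^{\mathrm{quad}}}_F^2\le(\ell^3+\sigma^2m)\,m^3/2$.
\end{lemma}
\begin{proof}
Let $\xi=2\ell^3+2\sigma^2m$ and $N=B_{T,U}$. The vector $\Psi^{\top}t=\sum_{u\in T}b_u\otimes b_u$ lists the entries of $N^{\top}N$. Hence
\[
\norm{\Psi^{\top}t}=\norm{N^{\top}N}_F=\norm{NN^{\top}}_F .
\]
Let $H'=B_{T,U\setminus S}$, which is a submatrix of $H$. Then $NN^{\top}=\ell J+H'H'^{\top}$, where $J$ is $\ell\times\ell$. We have $\norm{\ell J}_F=\ell^2$ and $\norm{H'H'^{\top}}_F\le\sigma\norm{H'}_F\le\sigma\sqrt{\ell m}$. So
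\[
\norm{\Psi^{\top}t}^2\le2\ell^4+2\sigma^2\ell m=\xi\ell .
\]

Take $f=t\otimes t$. For $u\in T$ we have $(\Psi f)_u=\ip{b_u,t}^2=\ell^2$, so $\ip{\Psi f,t}=\ell^3$. Part~2 of Lemma~\ref{lem:ridge} gives $f^{\top}Y^{\mathrm{quad}}f\ge\ell^5/2$, which is the first claim. The second follows from part~1 and $\norm\Psi_F^2\le m^3$. \qed
\end{proof}

To extract a vector from $Y_4$, define functions $Y_{j-1}:U^{j-1}\to\R$ for $j=4,3,2,1$ by
\[
Y_{j-1}(\alpha)=\norm{Y_j(\alpha,\cdot)}=\Bigl(\sum_{a\in U}Y_j(\alpha,a)^2\Bigr)^{1/2}.
\]
In particular, $Y_0$ is the number $\norm{Y^{\mathrm{quad}}}_F$. We call the vectors $Y_j(\alpha,\cdot)\in\R^U$, for $1\le j\le4$ and $\alpha\in U^{j-1}$, the \emph{slices} of $Y^{\mathrm{quad}}$. There are at most $4n^3$ of them.

\begin{lemma}\label{lem:slice}
Some slice has score at least $\score(U)\cdot\bigl(2\ell/m+2\sigma^2/\ell^2\bigr)^{-1/4}$.
\end{lemma}
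\begin{proof}
Let $\theta$ be the largest score of a slice. By the definition of the score,
\[
\sum_{a\in T}Y_j(\alpha,a)\le\sqrt\theta\;Y_{j-1}(\alpha)
\]
for all $j$ and $\alpha$. Sum this over $\alpha\in T^{j-1}$ and apply it for $j=4,3,2,1$ in turn. We get $\sum_{\alpha\in T^4}Y_4(\alpha)\le\theta^2\norm{Y^{\mathrm{quad}}}_F$. By Lemma~\ref{lem:quartic},
\[
\theta^4\ge\frac{\ell^{10}}{2(\ell^3+\sigma^2m)\,m^3}
=\Bigl(\frac{\ell^2}m\Bigr)^4\cdot\frac1{2\ell/m+2\sigma^2/\ell^2}.
\]
Taking fourth roots proves the lemma. \qed
\end{proof}

\subsubsection{From vectors to sets.}
For $w\in\R^V$, sort the vertices by decreasing value, breaking ties by index. The $n$ nonempty initial segments of this order are the \emph{top sets} of $w$. The next lemma is the standard level-set rounding.

\begin{lemma}\label{lem:level}
Some top set of $w$ has score at least $\score(w)/\Lambda$.
\end{lemma}
\begin{proof}
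Let $U_i$ be the top set of size $i$, and let $\theta=\max_i\score(U_i)$. Then $|U_i\cap S|\le\sqrt{\theta i}$. Let $w_1\ge\dots\ge w_n\ge0$ be the sorted entries of the positive part of $w$, and put $w_{n+1}=0$. Summing by parts,
\[
\ip{w,\one_S}\le\sum_{i=1}^n(w_i-w_{i+1})\,|U_i\cap S|
\le\sqrt\theta\sum_{i=1}^nw_i\bigl(\sqrt i-\sqrt{i-1}\bigr).
\]
We have $(\sqrt i-\sqrt{i-1})^2\le1/i$ and $\sum_{i\le n}1/i\le\Lambda$. By Cauchy--Schwarz, the right side is at most $\sqrt{\theta\Lambda}\,\norm w$. \qed
\end{proof}

\subsection{Putting things together}\label{sec:together}
\begin{proof}[of Proposition~\ref{prop:refine}]
The procedure $\Next(U)$ tries every value $\ell\in\{1,\dots,|U|\}$. For each value it forms the matrices \eqref{eq:Y2} and \eqref{eq:Y4}. It returns all top sets of all columns of the first matrix and of all slices of the second. This gives at most $n(n+4n^3)\,n\le5n^5$ sets.

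Both matrices are rational and can be computed exactly in polynomial time. For $j<4$, the slices of $Y_j$ are nonnegative and have rational squares, so they can be sorted exactly too.

Suppose that $U$ meets $S$ and is not focused, and consider the correct value $\ell=|U\cap S|$. There are two cases.
\begin{itemize}
\item If $\ell<k/\mu$, then $\ell/k+\lambda^{-2}\le2/\mu$. Lemma~\ref{lem:linear} gives a column with score at least $(\mu/2)\score(U)$.
\item If $\ell\ge k/\mu$, then $\ell/m<\mu^{-4}$ because $U$ is not focused. Also $\sigma^2/\ell^2\le\mu^2/\lambda^2\le\mu^{-4}$. Lemma~\ref{lem:slice} gives a slice with score at least $(\mu/\sqrt2)\score(U)$.
\end{itemize}
In both cases, Lemma~\ref{lem:level} shows that a returned set has score at least $\frac{\mu}{2\Lambda}\score(U)$. Since $\mu\ge256\Lambda^2$, this is at least $\sqrt\mu\cdot\score(U)$. \qed
\end{proof}

\end{document}
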